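# The Best Rate that a Bregman Distance Can Give the Extragradient Algorithm for Affine Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
Eskandani and Raeisi observed numerically that a non-Euclidean Bregman distance can speed up their extragradient algorithm on affine equilibrium problems. We find the limits of this effect for two classes of strongly monotone affine problems in $\mathbb R^d$, by optimizing the local linear rate over all finite supercoercive Legendre functions. Suppose first that the solution is interior and avoids a null set depending only on the Legendre function. For a variational inequality and bounded stepsizes, the best rate is $3/4$ when $d$ is odd. When $d$ is even, it is an explicit function of the mean phase of the matrix, and it vanishes exactly when this mean is at least $\pi/3$. For bifunctions given by symmetric matrices, we find the best rate among the stepsizes that the adaptive rule accepts. Active constraints change the answer. For variational inequalities on polyhedra and constant stepsizes, the best rate that can be guaranteed at all nondegenerate solutions is an explicit function of the largest phase $\varphi$, equal to $1-\cos\varphi+O(\cos^2\varphi)$. This last lower bound holds on a single parallelepiped and needs no second derivatives.

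**Keywords** Bregman distance · Equilibrium problem · Extragradient algorithm · Lower bound · Phases of a matrix

**Mathematics Subject Classification** 47H05 · 65K15 · 90C33

## 1 Introduction

In what follows, $C$ is a nonempty closed convex subset of $\mathbb R^d$. A *kernel* is a differentiable, strictly convex and supercoercive function $g:\mathbb R^d\to\mathbb R$, and $D_g(y,x)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle$ is its Bregman distance. We consider the problem
$$\text{Find } x^*\in C \text{ such that } f(x^*,y)\ge0\quad\forall y\in C,\qquad f(x,y)=\langle Px+Qy+q,\,y-x\rangle. \tag{1}$$
Here $Q$ is symmetric positive semidefinite, and $B=P-Q$ has positive definite symmetric part. We put $A=P+Q$. The bifunction is strongly monotone and (1) has a unique solution. For $Q=0$, it is the variational inequality for $x\mapsto Ax+q$.

The extragradient method goes back to Korpelevich [12]. Nemirovski [14] used it with Bregman distances, and Quoc et al. [15] applied it to equilibrium problems. Its iteration is
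$$y_n=\operatorname*{argmin}_{y\in C}\{\lambda_nf(x_n,y)+D_g(y,x_n)\},\qquad x_{n+1}=\operatorname*{argmin}_{y\in C}\{\lambda_nf(y_n,y)+D_g(y,x_n)\}. \tag{2}$$
For (1), the Bregman–Lipschitz-type condition of [6], with the larger of its two coefficients denoted by $c$, gives
$$\langle B(x-y),z-y\rangle\le c\,\big(D_g(y,x)+D_g(z,y)\big),\qquad\forall x,y,z\in C. \tag{3}$$
Extending the work of Hieu et al. [10], Eskandani and Raeisi [5] proved convergence of (2) under (3) with the stepsizes
$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu\,(D_g(y_n,x_n)+D_g(x_{n+1},y_n))}{[\langle B(x_n-y_n),x_{n+1}-y_n\rangle]_+}\Big\},\qquad\mu\in(0,1), \tag{4}$$
where a fraction with zero denominator is $+\infty$. As in [5], we call (2) with (4) *Algorithm 1*. Its stepsize is constant if $\lambda_0c\le\mu$. Both experiments in [5] have the form (1), and both report a gain from changing the kernel. This raises the question of how large the gain can be.

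We measure it by the *local rate* $R$. This is the infimum of all $\rho>0$ for which there are $K,\delta>0$ such that
$$\|x_n-x^*\|\le K\rho^n\|x_0-x^*\|\quad\text{for all } n\ge0\text{ and all } x_0\in C\text{ with }\|x_0-x^*\|<\delta, \tag{5}$$
with $\inf\emptyset=+\infty$.

For the Euclidean kernel, linear convergence was proved by Tseng [18], and Azizian et al. [2] gave a spectral analysis and worst-case lower bounds. The rate produced by a given non-Euclidean kernel is studied in [1] and, for entropy and the optimistic method, in [13]. Cohen et al. [4] obtained faster rates by adapting the kernel to the operator. To our knowledge, the best rate over all kernels has not been determined, even for a fixed matrix.

In this paper, we compute this rate in three situations.

- Theorem 1 treats $Q=0$, almost every interior solution and arbitrary bounded stepsizes. The answer depends only on the parity of $d$ and the mean phase of $A$. In odd dimensions it is $3/4$, and Algorithm 1 attains it when $\mu\ge2/3$.
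- Theorem 2 treats Algorithm 1 for symmetric $P$ and $Q$, as in the experiments of [5], again at almost every interior solution. It covers every $\lambda_0$ if $d=1$, and those $\lambda_0$ that (4) does not reduce if $d>1$.
- Theorem 3 treats $Q=0$, nondegenerate solutions on polyhedra and constant stepsizes. The answer now depends on the largest phase. A nonquadratic kernel may have a different Hessian on each face, but we show that this does not improve the worst case.

Theorem 4 adds a lower bound under constraints for all nonincreasing stepsizes. We count iterations only, so our lower bounds also apply to kernels whose subproblems are expensive.

## 2 Preliminaries and Lemmas

A *step rule* assigns to each $x_0$ a sequence $\{\lambda_n\}\subset(0,\Lambda]$, where $\lambda_0$ and $\Lambda$ do not depend on $x_0$. The rule may use any information about the problem. We call $x$ a *regular point* of $g$ if $\nabla g$ is differentiable at $x$.

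**Lemma 1** (Alexandrov's theorem; see [7, Chap. 6] and [16, Chap. 13]) *Almost every point is a regular point of a given kernel $g$. The distributional Hessian of $g$ is a measure with symmetric positive semidefinite values, and its absolutely continuous part has density $\nabla^2g$.*

**Lemma 2** *Let $x^*\in\operatorname{int}C$ be a regular point of $g$ and let $H=\nabla^2g(x^*)$. Suppose that (5) holds for some step rule, and that $Q=0$ or (3) holds. Then $H$ is positive definite, and (3) implies $\|H^{-1/2}BH^{-1/2}\|\le c$.*

*Moreover, let $u_0\in\mathbb R^d$ and $x_0=x^*+\varepsilon u_0$. Along some sequence $\varepsilon\downarrow0$, the quantities $\lambda_n$, $(x_n-x^*)/\varepsilon$ and $(y_n-x^*)/\varepsilon$ converge for every $n$. Their limits $t_n\ge0$, $u_n$ and $v_n$ satisfy $\|u_n\|\le K\rho^n\|u_0\|$ and*
$$(H+2t_nQ)v_n=Hu_n-t_nBu_n,\qquad(H+2t_nQ)u_{n+1}=Hu_n-t_nBv_n. \tag{6}$$

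*Proof* Since $x^*$ is interior, $Ax^*+q=0$. If (3) holds, take $y=x^*$, $x=x^*+\varepsilon u$, $z=x^*+\varepsilon v$ and let $\varepsilon\to0$. We get $2\langle Bu,v\rangle\le c(\langle Hu,u\rangle+\langle Hv,v\rangle)$, which gives both assertions on $H$.

Let $Q=0$. By (5), $x_1-x^*=O(\varepsilon)$, so $x_1$ is interior and
$$\lambda_0A(y_0-x^*)=\nabla g(x_0)-\nabla g(x_1)=O(\varepsilon).$$
Hence $y_0$ is interior too, and $\varepsilon\lambda_0Au_0=\nabla g(x_0)-\nabla g(y_0)=H(x_0-y_0)+o(\varepsilon)$. Thus the range of $H$ contains $Au_0$ for every $u_0$, and $H$ is positive definite.

The rescaled points obey (2) for the bifunction $\langle Pu+Qv,v-u\rangle$, the set $(C-x^*)/\varepsilon$ and the kernel $g_\varepsilon(u)=\varepsilon^{-2}D_g(x^*+\varepsilon u,x^*)$. These sets exhaust $\mathbb R^d$. Also, $g_\varepsilon(u)\to\frac12\langle Hu,u\rangle$ and $\nabla g_\varepsilon(u)\to Hu$ locally uniformly. By a diagonal argument we may assume that every $\lambda_n$ converges. Inductively, the convex objective of each subproblem converges locally uniformly to a strongly convex quadratic, so its minimizer converges. The optimality conditions of the limit problems are (6), and the bound on $u_n$ follows from (5). □

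For $Q=0$, (6) becomes
$$u_{n+1}=p(t_nH^{-1}A)u_n,\qquad p(z)=1-z+z^2. \tag{7}$$
For a quadratic kernel, (6) is exactly the iteration near an interior solution. If the stepsize is constant and the iteration matrix has spectral radius less than $1$, then $R$ equals this radius.

Let $C$ be a polyhedron with normal cones $N_C(\cdot)$. The solution is called *nondegenerate* if $-(Ax^*+q)\in\operatorname{ri}N_C(x^*)$. Every point of $C$ is a nondegenerate solution for some $q$. The next lemma is the usual identification argument (see [3]).

**Lemma 3** *Let $Q=0$ and $\lambda_n\equiv\lambda$. Let $x^*$ be a nondegenerate solution in the relative interior of a face $F$ of the polyhedron $C$. If $x_0\in C$ is close to $x^*$, then $y_0,x_1\in\operatorname{ri}F$.*

*Proof* The points $y_0$ and $x_1$ depend continuously on $x_0$ and equal $x^*$ when $x_0=x^*$. Hence the vector $\nabla g(x_0)-\nabla g(y_0)-\lambda(Ax_0+q)\in N_C(y_0)$ tends to a point of $\operatorname{ri}N_C(x^*)$. For $y\in C\setminus F$ near $x^*$, the cone $N_C(y)$ lies in the relative boundary of $N_C(x^*)$. So $y_0\in F$, and $y_0\in\operatorname{ri}F$ because it is close to $x^*$. The same argument applies to $x_1$. □

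Consequently, if $R<1$, Lemma 2 may be applied inside the affine hull of $F$, to the restrictions of $g$ and $f$.

Let $A_s$ and $A_k$ be the symmetric and skew parts of $A$, and let $m=\lfloor d/2\rfloor$. The eigenvalues of $A_s^{-1/2}A_kA_s^{-1/2}$ are $\pm i\tan\varphi_j$, with an additional zero if $d$ is odd, where
$$\pi/2>\varphi_1\ge\dots\ge\varphi_m\ge0.$$
We call the $\varphi_j$ the *phases* of $A$ (see [19]). For even $d$, we denote their mean by $\bar\varphi$. The phases are invariant under congruence $A\mapsto X^TAX$.

A linear change of variables replaces $P$ and $Q$ by congruent matrices and preserves $R$, (3) and (4). In suitable *canonical coordinates*, $A$ is block diagonal with blocks
$$\begin{pmatrix}1&-\tan\varphi_j\\ \tan\varphi_j&1\end{pmatrix},\qquad j=1,\dots,m,$$
followed by the entry $1$ if $d$ is odd. After rescaling, these blocks become the rotations $U(\varphi_j)$ through the angles $\varphi_j$.

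For $0\le\theta\le\varphi<\pi/2$, choose $a\ge1$ with $(a+a^{-1})\cos\varphi=2\cos\theta$. Then $U(\varphi)$ is congruent to
$$U(\varphi,\theta)=\begin{pmatrix}a\cos\varphi&-\sin\varphi\\ \sin\varphi&a^{-1}\cos\varphi\end{pmatrix}. \tag{8}$$
This matrix has eigenvalues $e^{\pm i\theta}$, and its norm $\sigma$ satisfies $\sigma+\sigma^{-1}=2(\cos^2\theta+\sin^2\varphi)^{1/2}$.

The following lemma is a real version of known results on eigenvalue arguments under congruence [8, 11, 19]. We include a proof.

**Lemma 4** *Let $d=2m$.*

*(i) Every real matrix $Z$ congruent to $A$ has an eigenvalue $z$ with $|\arg z|\le\bar\varphi$.*

*(ii) For every $\theta\in[0,\bar\varphi]$, $A$ is congruent to a block upper triangular matrix whose diagonal blocks all equal $U(\bar\varphi,\theta)$.*

*Proof* (i) The eigenvalues of $Z$ have positive real parts, so we may assume that none is real. Let $z_1,\dots,z_m$ be those in the upper half-plane. In an orthonormal basis of the corresponding invariant subspace of $\mathbb C^d$, write the restriction of $Z$ as $S+iL$, with $S$ positive definite and $L$ Hermitian. Let $\kappa_1\ge\dots\ge\kappa_m$ be the eigenvalues of $S^{-1/2}LS^{-1/2}$. By the Courant–Fischer theorem, $\kappa_j\le\tan\varphi_j$.

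The sum of the arguments of the eigenvalues of $S+itL$ and the sum $\sum_j\arctan(t\kappa_j)$ are both continuous arguments of $\det(S+itL)$ that vanish at $t=0$. They therefore agree, and
$$\sum_j\arg z_j=\sum_j\arctan\kappa_j\le m\bar\varphi.$$

(ii) Identify the direct sum of the $U(\varphi_j)$ with $D=\operatorname{diag}(e^{i\varphi_j})$ on $\mathbb C^m$. If the angles are not all equal, reorder them so that the first two are $\alpha>\bar\varphi>\beta$. In the span of the first two coordinates choose $v$ with $v^*Dv=e^{i\bar\varphi}$ and $w\ne0$ with $w^*Dv=0$.

In the basis $v,w$, the leading block is upper triangular. Its determinant has argument $\alpha+\beta$, so after scaling $w$ its second diagonal entry is $e^{i(\alpha+\beta-\bar\varphi)}$. The trailing block of size $m-1$ is now diagonal, with angles in $[0,\pi/2)$ of mean $\bar\varphi$. By induction, $X^*DX$ is upper triangular with constant diagonal $e^{i\bar\varphi}$ for some invertible $X$. Return to real coordinates and apply (8) to each diagonal block. □

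**Lemma 5** *For $z\in\mathbb C$ with $x=\operatorname{Re}z$, we have*
$$|p(z)|^2=\big(|z|^2-x-\tfrac12\big)^2+3\big(x-\tfrac12\big)^2. \tag{9}$$
*Let $0<t\le\frac12$ and $b(t)=1+2t-t^2$.*

*(i) If $x=t$ and $|z|^2\le b(t)$, then $|p(z)|\le p(t)$.*

*(ii) If $x\ge t$ and $|p(z)|\le p(t)$, then $|z|^2\le b(t)\,x/t$.*

*Proof* Identity (9) follows by expansion. Its right side is a convex function $E(x,\varrho)$ of $x$ and $\varrho=|z|^2$, and $E(t,t^2)=E(t,b(t))=p(t)^2$. This proves (i).

For (ii), put $\beta=\frac12+t-t^2\ge\frac12$. The gradient inequality for $E$ at $(t,b(t))$ gives $2\beta(\varrho-b(t))\le(2\beta+3-6t)(x-t)$. Since $t(4-6t)<1<b(t)$, we obtain
$$\varrho-b(t)\le(4-6t)(x-t)\le b(t)(x-t)/t.\qquad□$$

## 3 Interior Solutions

In this section, we first treat variational inequalities and then symmetric bifunctions. For $0\le\theta<\pi/2$, set
$$r(\theta)=\min\{|p(te^{i\alpha})|:\ t\ge0,\ |\alpha|\le\theta\}.$$
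Then $r(0)=3/4$. Since $p(\frac12+iy)=\frac34-y^2$, we have $r(\theta)<3/4$ for $\theta>0$. The zeros of $p$ are $e^{\pm i\pi/3}$, so $r(\theta)=0$ exactly when $\theta\ge\pi/3$. Define
$$\rho^*(A)=\begin{cases}3/4,&d\text{ odd},\\ r(\bar\varphi),&d\text{ even}.\end{cases}$$

**Theorem 1** *Let $Q=0$ and $x^*\in\operatorname{int}C$.*

*(i) For every kernel having $x^*$ as a regular point and every step rule, $R\ge\rho^*(A)$.*

*(ii) There is a quadratic kernel, depending only on $A$, for which $\lambda_n\equiv1$ gives $R=\rho^*(A)$. If $d$ is even and $\bar\varphi\ge\pi/3$, then $x_{d/2}=x^*$ for all $x_0$ near $x^*$.*

*(iii) There is a quadratic kernel, depending only on $A$ and satisfying (3) with $c=2/3$, for which Algorithm 1 with $\lambda_0=1$ and $\mu\ge2/3$ has $R\le3/4$.*

By Lemma 1, for a given kernel part (i) excludes only a null set of vectors $q$. If the kernel is twice differentiable, it excludes none.

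*Proof* (i) Suppose that (5) holds and apply Lemma 2. The matrix $H^{-1}A$ is similar to $H^{-1/2}AH^{-1/2}$, which is congruent to $A$. If $d$ is odd, it has a real eigenvalue $z$, necessarily positive. If $d$ is even, Lemma 4 provides an eigenvalue $z$ with $|\arg z|\le\bar\varphi$. In both cases $|p(tz)|\ge\rho^*(A)$ for all $t\ge0$.

Let $\ell$ be a left eigenvector for $z$ and choose a real $u_0$ with $\ell u_0\ne0$. By (7),
$$|\ell u_n|=|\ell u_0|\prod_{k<n}|p(t_kz)|\ge\rho^*(A)^n|\ell u_0|.$$
Since $\|u_n\|\le K\rho^n\|u_0\|$, we get $\rho\ge\rho^*(A)$.

For the upper bounds, let $Z=X^TAX$ with $X$ invertible and take $g(x)=\frac12\|X^{-1}x\|^2$. Then (3) holds with $c=\|Z\|$, and the iteration matrix for $\lambda_n\equiv1$ is similar to $p(Z)$.

(iii) Put $\theta_j=\min\{\varphi_j,\arccos\frac14\}$. Let $Z$ be block diagonal with blocks $\frac12U(\varphi_j,\theta_j)$, followed by the entry $\frac12$ if $d$ is odd. The norm $\sigma$ of $U(\varphi_j,\theta_j)$ satisfies $\sigma+\sigma^{-1}\le\sqrt{17}/2<\frac43+\frac34$. Hence $\|Z\|\le2/3\le\mu$, and (4) keeps $\lambda_n\equiv1$. By (9),
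$$|p(\tfrac12e^{i\theta})|^2=\tfrac9{16}-(1-\cos\theta)(\cos\theta-\tfrac14).$$
So all eigenvalues of $p(Z)$ have modulus at most $3/4$.

(ii) For odd $d$, use (i) and (iii). For even $d$, let $te^{i\theta}$, with $t>0$ and $0\le\theta\le\bar\varphi$, attain $r(\bar\varphi)$. Let $Z$ be $t$ times the matrix of Lemma 4(ii). Then $p(Z)$ has spectral radius $r(\bar\varphi)$. If $\bar\varphi\ge\pi/3$, its $m$ diagonal blocks vanish by the Cayley–Hamilton theorem, so $p(Z)^m=0$. □

**Remark 1** In even dimensions, the kernel in (ii) need not satisfy (3) with $c<1$, and (4) may reduce its stepsize. For Algorithm 1 itself with $\mu\ge2/3$, the theorem gives the exact optimum when $d$ is odd or $A$ is symmetric. Otherwise it only places the optimum in $[r(\bar\varphi),3/4]$.

Now let $P$ and $Q$ be symmetric, and let $s\ge0$ be the smallest eigenvalue of $2B^{-1}Q$. Let $\nu_\mu$ be the smallest $\nu\ge2$ such that
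$$\mu(\nu-s)(\nu+\nu^{-1})\ge2, \tag{10}$$
and put
$$\rho_\mu=1-\frac{(1+s)(\nu_\mu-1)}{\nu_\mu^2}.$$
We say that $\lambda_0$ is *accepted* if (4) gives $\lambda_1=\lambda_0$ for all $x_0$ near $x^*$. This holds, in particular, if $\lambda_0c\le\mu$.

**Theorem 2** *Let $P$ and $Q$ be symmetric and $x^*\in\operatorname{int}C$. Consider Algorithm 1.*

*(i) Let $g$ satisfy (3) and have $x^*$ as a regular point. If $\lambda_0$ is accepted, or if $d=1$, then $R\ge\rho_\mu$.*

*(ii) For $g(x)=\frac12(\nu_\mu-s)\langle Bx,x\rangle$, the stepsize $\lambda_0=1$ is accepted and $R=\rho_\mu$.*

*Proof* Change variables so that $B=I$ and $A=I+2Q$. For $t>0$ put $N_t=H/t+2Q$. Equations (6) become
$$u_n-v_n=N_{t_n}^{-1}Au_n,\qquad u_{n+1}-v_n=N_{t_n}^{-1}(u_n-v_n).$$
Thus $u_{n+1}=T_{t_n}u_n$, where $T_t=I-(N_t^{-1}-N_t^{-2})A$.

(i) Suppose that (5) holds with $\rho<1$. We claim that, for some $t>0$, the spectral radius of $T_t$ is at most $\rho$ and
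$$2t\langle w,N_t^{-1}w\rangle\le\mu\big(\langle Hw,w\rangle+\langle HN_t^{-1}w,N_t^{-1}w\rangle\big),\qquad\forall w\in\mathbb R^d. \tag{11}$$
If $\lambda_0$ is accepted, trajectories starting near $x^*$ have constant stepsize. The claim with $t=\lambda_0$ follows from Lemma 2 by passing to the limit in (4), since $w=u_0-v_0$ is arbitrary.

If $d=1$, then $t_n$ decreases to some $t\ge\min\{\lambda_0,\mu/c\}$. Each $T_{t_n}$ is positive because $N_{t_n}>s$. So, for $u_0\neq0$, we have $u_n\ne v_n$ and $|u_n|^{1/n}\to T_t$, whence $T_t\le\rho$. Passing to the limit in (4), dividing by $(u_n-v_n)^2$ and letting $n\to\infty$ gives (11). This proves the claim.

Write $N=N_t$ and $W=N^{-1}-N^{-2}$. As $T_t$ is similar to $I-A^{1/2}WA^{1/2}$, we have $W\succeq(1-\rho)A^{-1}$. Hence $N\succ I$ and
$$h(N)=W^{-1}\preceq\frac{A}{1-\rho},\qquad h(\nu)=\frac{\nu^2}{\nu-1}.$$
The function $h$ is convex on $(1,\infty)$ and has its minimum at $2$. Let $e$ be a unit vector with $2Qe=se$. Jensen's inequality gives
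$$h(\langle Ne,e\rangle)\le\frac{1+s}{1-\rho}. \tag{12}$$
If $\nu_\mu=2$, this already yields $\rho\ge\rho_\mu$.

Otherwise, let $w$ be a unit eigenvector of $N$ for its smallest eigenvalue $\nu>1$. Then $\langle Hw,w\rangle/t\le\nu-s$, and (11) shows that $\nu$ satisfies (10). The left side of (10) increases for $\nu>\max\{1,s\}$, so $\nu\ge\nu_\mu>2$. Therefore $h(\langle Ne,e\rangle)\ge h(\nu_\mu)$, and (12) gives $\rho\ge\rho_\mu$.

(ii) Here $H=aI$ with $a=\nu_\mu-s$, and the smallest eigenvalue of $N_1$ is $\nu_\mu$. Every eigenvalue $\nu$ of $N_1$ satisfies $\mu a(\nu+\nu^{-1})\ge2$. Hence (11) holds with $t=1$, and the stepsize is accepted. The corresponding eigenvalue of $T_1$ is $(1+a(\nu-1))/\nu^2$. It is positive, decreases for $\nu\ge2$, and equals $\rho_\mu$ at $\nu_\mu$. □

## 4 Boundary Solutions

In this section, $Q=0$, $d\ge2$ and $\varphi=\varphi_1$. We show that under active constraints no kernel guarantees a rate bounded away from $1$ independently of $A$.

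Let $\gamma\in(0,\infty]$. A kernel and a constant stepsize $\lambda$ are called *$\gamma$-admissible* if (3) holds with $\lambda c\le\gamma$. For $\gamma=\infty$ we impose no condition at all. The case $\gamma=\mu$ is Algorithm 1 with $\lambda_0c\le\mu$. Put
$$\tau=\min\Big\{\frac12,\ \gamma\cos\varphi,\ \frac1{\sqrt{3+\tan^2\varphi}-1}\Big\}.$$
Equivalently, $\tau$ is the largest $t\in(0,\frac12]$ such that
$$t^2\sec^2\varphi\le\min\{\gamma^2,\,b(t)\}. \tag{13}$$

The next lemma transfers information from the edges of a square to its interior. It rests on the classical $r^2\log r$ singularity of the Poisson equation at a right angle (see [9]).

**Lemma 6** *Let $g$ be a kernel on $\mathbb R^2$ with $g(0)=0$ and $\nabla g(0)=0$. Suppose that $g(re_i)\le ar^2/2$ for $0\le r\le1$ and $i=1,2$. Then, for every $\kappa>0$, there is a regular point in $(0,1)^2$ at which $\Delta g\le2a+\kappa$.*

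*Proof* Suppose not. By Lemma 1, $\Delta g\ge2a+\kappa$ on $(0,1)^2$ in the sense of distributions. In polar coordinates, put
$$w=g-\frac{ar^2}2,\qquad\Phi(r)=\int_0^{\pi/2}w(r,\theta)\sin2\theta\,d\theta.$$
If $g$ is smooth, two integrations by parts give, for $0<r<\frac12$,
$$\Phi''+\frac{\Phi'}r-\frac{4\Phi}{r^2}+\frac{2\big(w(r,0)+w(r,\pi/2)\big)}{r^2}=\int_0^{\pi/2}\Delta w\,\sin2\theta\,d\theta\ge\kappa.$$
In general, apply this to $\int g(\cdot+\eta y)\chi(y)\,dy$, where $\chi$ is a smooth probability density with compact support in the open quadrant, and let $\eta\downarrow0$. The left side is then at least $\kappa$ in the sense of distributions.

The boundary values of $w$ are nonpositive. Writing $\Phi(r)=r^2\Psi(\log r)$, we therefore obtain
$$\Psi''+4\Psi'\ge\kappa\quad\text{on }(-\infty,-1).$$
By convexity, $0\le g(x)\le a(x_1+x_2)^2/2$ in the quadrant near $0$, so $\Psi$ is bounded. Test the last inequality against $\psi(\cdot/L)$, where $\psi\ge0$ is smooth, nonzero and compactly supported in $(-2,-1)$. As $L\to\infty$, the left side stays bounded while the right side tends to infinity. This is a contradiction. □

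**Theorem 3** *Let $Q=0$, $d\ge2$ and $\gamma\in(0,\infty]$.*

*(i) The kernel $g(x)=\frac12\langle Ax,x\rangle$ and the constant stepsize $\tau$ are $\gamma$-admissible. They give $R\le1-\tau+\tau^2$ at every nondegenerate solution on every polyhedron.*

*(ii) Let $C$ be the cube $[0,1]^d$ in the canonical coordinates of $A$. For every $\gamma$-admissible kernel and constant stepsize,*
$$\sup\{R:\ q\in\mathbb R^d,\ x^*\text{ is nondegenerate}\}\ge1-\tau+\tau^2.$$

*Proof* We use canonical coordinates, so that $A_s=I$, $\|A_k\|=\tan\varphi$ and $\|A\|=\sec\varphi$.

(i) Condition (3) holds with $c=\sec\varphi$, and $\tau c\le\gamma$. The first step is a Lipschitz map that fixes $x^*$. By Lemma 3, it brings nearby points to the face $F$. On $F$ the iteration is locally linear, with matrix $p(\tau(I+L))$, where $L$ is a compression of $A_k$. Each eigenvalue $z$ of $\tau(I+L)$ has $\operatorname{Re}z=\tau$ and $|z|^2\le\tau^2\sec^2\varphi\le b(\tau)$. Lemma 5(i) gives $R\le p(\tau)$.

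(ii) Replacing $g$ by $g/\lambda$ and subtracting an affine function, we may assume that $\lambda=1$, $g(0)=0$ and $\nabla g(0)=0$. Suppose that the supremum $\bar R$ is less than $p(\tau)$. In particular, $\bar R<1$.

*Step 1: the edges.* Fix $i\in\{1,2\}$ and put $G(x)=g(xe_i)$. Every point of the open edge is a nondegenerate solution for some $q$. By Lemmas 2 and 3, at each regular point of $G$ in $(0,1)$ we have $G''>0$ and $p(1/G'')\le\bar R$. Hence $\bar R\ge3/4$, so $\bar R=p(\bar t)$ for some $\bar t\in(\tau,\frac12]$. Moreover, $G''\le1/\bar t$ almost everywhere in $(0,1)$.

We next show that the measure $dG'$ has no singular part on $(0,1)$. Take any $x^*\in(0,1)$ as the solution. By Lemma 3, the iterates starting on the edge near $x^*$ satisfy
$$G'(y_n)=G'(x_n)-(x_n-x^*),\qquad G'(x_{n+1})=G'(x_n)-(y_n-x^*).$$
If $x_n>x^*$, then $y_n<x_n$, and so $G'(x_n)-G'(x_{n+1})<x_n-x^*$. Let $x_0>x^*$ and sum these inequalities until the iterates first reach or pass $x^*$, or over all $n$ if they never do. By (5),
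$$G'(x_0)-G'(x^*)\le\sum_{n\ge0}|x_n-x^*|=O(|x_0-x^*|).$$
The case $x_0<x^*$ is symmetric. Thus $dG'$ has a finite upper derivative at every point of $(0,1)$. A positive singular measure has infinite derivative almost everywhere with respect to itself [17, Theorem 7.15], so the singular part vanishes. It follows that
$$g(re_i)\le\frac{r^2}{2\bar t},\qquad0\le r\le1,\quad i=1,2.$$

*Step 2: the square.* Fix $t\in(\tau,\bar t)$ and restrict $g$ to the plane of $e_1,e_2$. By Lemma 6, the open square contains a regular point whose Hessian $H$ satisfies $\operatorname{tr}H\le2/t$. Choose $q$ so that this point is a nondegenerate solution. Let $A_1$ be the first block of $A$. By Lemmas 2 and 3, $H$ is positive definite and the eigenvalues $z$ of $Z=H^{-1}A_1$ satisfy $|p(z)|\le\bar R<p(t)$.

Put $x=\frac12\operatorname{tr}Z$. Then
$$x=\frac{\operatorname{tr}H}{2\det H}\ge\frac2{\operatorname{tr}H}\ge t,\qquad\det Z=\frac{\sec^2\varphi}{\det H}=\frac{2x\sec^2\varphi}{\operatorname{tr}H}\ge xt\sec^2\varphi. \tag{14}$$
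If $\gamma<\infty$, Lemma 2 gives $\det Z\le\gamma^2$, so $t^2\sec^2\varphi\le\gamma^2$.

If the eigenvalues of $Z$ are not real, Lemma 5(ii) gives $\det Z\le b(t)x/t$, and (14) yields $t^2\sec^2\varphi\le b(t)$. If they are real, they lie in $(0,1)$ because $p(z)<1$. Then $t^2\sec^2\varphi\le\det Z<1<b(t)$.

Thus $t$ satisfies (13), which contradicts $t>\tau$. □

For $\gamma=\infty$, the optimal rate in Theorem 3 is $3/4$ exactly when $\tan^2\varphi\le6$. As $\varphi\to\pi/2$, it equals $1-\cos\varphi+O(\cos^2\varphi)$. For $\gamma=\mu$ we have $\tau=\min\{\frac12,\mu\cos\varphi\}$.

Theorem 3(ii) does not cover runs in which (4) reduces the stepsize. The following result does, at the price of letting the feasible set depend on the kernel.

**Theorem 4** *Let $Q=0$, $d\ge4$ and $\varphi_2>0$. For every kernel there are a vector $q$ and an affine subspace $C$ of dimension at most three such that*
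$$R\ge1-6\cot\varphi_2$$
*for every step rule with nonincreasing stepsizes. In particular, this holds for Algorithm 1 with any $\lambda_0$ and $\mu$.*

*Proof* Restrict $g$ and $A$ to the span of the first four canonical coordinates. There $A_s=I$, and the singular values of $A_k$ are at least $k=\tan\varphi_2$. Choose a regular point $x^*$ of the restricted kernel, with Hessian $H$, and put $q=-Ax^*$. If $H$ is singular, let $C$ be a line through $x^*$ in a null direction of $H$. Lemma 2 then gives $R=\infty$.

Otherwise, let $e$ be a unit eigenvector of $H$ for its largest eigenvalue $1/\delta$, and let $V=(A_ke)^\perp$. Then $\dim V=3$ and $e\in V$. Take an $H$-orthonormal basis of $V$ starting with $\sqrt\delta\,e$. In it, the form $\langle Au,v\rangle$ has a matrix $Z=\Sigma+L$, where $\Sigma$ is symmetric positive definite, $\Sigma_{11}=\delta$, and $L$ is skew with zero first row. The Hermitian matrix $iH^{-1/2}A_kH^{-1/2}$ has two eigenvalues that are at least $k\delta$. By interlacing, $\omega:=\|L\|\ge k\delta$.

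We claim that the compression of $Z$ to some subspace $V'\subset V$ has a positive eigenvalue $z_0$ and an eigenvalue $z_1$ with $z_0\le3|z_1|/k$.

If $\|\Sigma\|\ge\omega/3$, let $V'$ be a plane containing $e$ and a top eigenvector of $\Sigma$. The compression of $L$ to $V'$ vanishes. So the eigenvalues are positive, with $z_0\le\delta$ and $z_1\ge\omega/3$.

If $\|\Sigma\|<\omega/3$, take $V'=V$. Let $z_0$ be a real eigenvalue of $Z$ and let $z_1,z_2$ be the others, with $|z_1|\ge|z_2|$. All real parts lie in $(0,\omega/3)$, and the principal minors of $Z$ of order two sum to at least $\omega^2$. Hence
$$z_1z_2\ge\omega^2-z_0(z_1+z_2)\ge\tfrac79\omega^2.$$
By Hadamard's inequality, $\det Z=\det\Sigma+\omega^2\delta\le\frac{10}9\omega^2\delta$. Thus $z_0\le10\delta/7$ and $|z_1|\ge\sqrt7\,\omega/3$, which proves the claim.

Let $C=x^*+V'$ and suppose that (5) holds with $\rho<1$. Apply Lemma 2 in $C$, choosing $u_0$ so that left eigenvectors for $z_0$ and $z_1$ do not annihilate it. By (7), $|p(t_jz_1)|<1$ for some $j$. Since $|p(z)|\ge(|z|-1)^2$, this forces $t_j|z_1|<2$. For $n\ge j$ we then have $t_nz_0\le6/k$, so $p(t_nz_0)\ge1-6/k$. The earlier factors $p(t_nz_0)$ are at least $3/4$. As in the proof of Theorem 1(i), $\rho\ge1-6/k$. □

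By Theorem 3(i), this bound on $1-R$ has the correct order when $\varphi_1=\varphi_2\to\pi/2$.

## 5 Application

We apply Theorem 2 to the two test problems of [5], and then show that the regularity assumption in Theorem 1 cannot be dropped. Values marked $\approx$ are rounded.

**Example 1** The first problem in [5] has $d=1$, $P=6$, $Q=4$ and $x^*=5$, with $\lambda_0=1/10$ and $\mu=3/4$. Here $s=4$, $\nu_\mu\approx4.558$ and $\rho_\mu\approx0.144$.

For the kernels $|x|^\alpha/\alpha$ with $\alpha=1.5,\,2,\,2.5$ used there, the stepsize is accepted. The linearized iteration multiplies the error by $1-5(\nu-1)/\nu^2$, where $\nu=4+5g''(5)$. These factors are $\approx0.214$, $0.506$ and $0.771$. They correspond to about $9.0$, $20.3$ and $53.1$ iterations for six digits, in agreement with the counts $9$, $21$ and $53$ reported in [5].

By Theorem 2, no kernel that satisfies (3) and is twice differentiable at $5$ has a rate below $\rho_\mu$ for this $\mu$, whatever $\lambda_0$ is. This rate corresponds to about $7.1$ iterations, so the best kernel tried in [5] is already close to optimal.

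**Example 2** For the three-dimensional problem in [5], $s\approx5.68$ is the smallest root of $2s^3-49s^2+380s-944$. With the value $\mu=1/10$ used there, $\nu_\mu\approx8.11$ and $\rho_\mu\approx0.28$. Among the kernels and accepted stepsizes of Theorem 2, the optimum is attained by a multiple of
$$\langle(P-Q)x,x\rangle=2(x_1^2+x_2^2+x_3^2-x_1x_2-x_2x_3).$$

**Example 3** Let $C=\mathbb R$, $f(x,y)=x(y-x)$ and $\rho=0.73$. Let $G$ be the odd function satisfying $G(\rho\xi)=\rho G(\xi)$ that interpolates linearly, on $[\rho^2,\rho]$, the values
$$G(\rho^2)=0.4\rho^2,\qquad G(0.6)=0.27,\qquad G(\rho)=0.4\rho.$$
Its slopes lie in $[0.16,0.85]$. So $g'=G^{-1}$ defines a kernel satisfying (3) with $c=0.85$.

Take $\lambda_0=1$ and $\mu\ge0.85$. In the variable $\xi_n=g'(x_n)$, Algorithm 1 reads
$$\xi_{n+1}=\Gamma(\xi_n),\qquad\Gamma(\xi)=\xi-G(\xi-G(\xi)).$$
The map $\Gamma$ is odd and increasing, $\Gamma(\rho\xi)=\rho\Gamma(\xi)$, and $\Gamma(1)=1-G(0.6)=\rho$. Hence $\Gamma$ maps $[\rho^{j+1},\rho^j]$ onto $[\rho^{j+2},\rho^{j+1}]$ for every integer $j$. Since $G$ is bi-Lipschitz, $R=0.73<3/4$. A kernel built around the solution can therefore beat $\rho^*(A)$, but by Theorem 1 it can do so only for a null set of interior solutions.
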